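\documentclass[prl,onecolumn,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{E}}

\begin{document}

\title{A sharp freezing transition for noisy molecular codes with random chemical distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that evolving molecular codes freeze at a sharp population size $n_f$.
The setting is Tlusty's rate-distortion model, for one-to-one codes on long
words, single-letter misreading, and chemical distances that have an independent
Gaussian part. Below $n_f$, drift reassigns almost every word of an equilibrium
code in polynomial time. Between $n_f$ and $\sqrt2\,n_f$, such a code stays
almost unchanged for a stretched-exponential time, and frozen codes exist for all
larger populations. At the threshold the code realizes $1/\sqrt2$ of the best
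possible fitness gain from the random part.
\end{abstract}

\maketitle

Crick proposed that the genetic code is a frozen accident: one of many workable
tables, kept because it can no longer be changed \cite{Crick}. Yet the code
tolerates errors better than almost all of its rearrangements
\cite{Haig,Freeland}, while falling well short of the best one \cite{DiGiulio}.
Simulations attribute this to partial optimization in a rugged landscape
\cite{Novozhilov,Koonin}. They leave open whether freezing is a true transition,
when it occurs, and how good the code is by then.

Tlusty described a code as a noisy channel that evolves by selection and drift,
and found that a smooth code appears at a coding transition \cite{PRL,JTB}. His
account of the present code assumes that evolution stopped soon afterwards. He
posed as an open question whether the code keeps evolving in larger populations
or arrests near the transition, as a glass does \cite[Secs.~4 and 6]{JTB}.

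Here we answer this question for one-to-one codes on long words, with distances
that are the sum of a class-dependent part and a Gaussian part. We first describe
the equilibrium codes. We then locate the freezing threshold exactly, by proving
fast relaxation on one side and arrest on the other. Next we treat arbitrary
initial codes and larger populations. Finally we show that freezing and the onset
of smoothness are separate events, which can come in either order. All proofs are
in the Supplement below.

\emph{Codes, readers and distances. -- }The symbols are the $m=q^\ell$ words of
length $\ell$ over $q$ letters. Each has $\Delta=(q-1)\ell$ neighbors that differ
from it in one letter. The reader $r_{ij}$ returns the correct word with
probability $1-\varepsilon$, and a uniformly chosen neighbor otherwise. We fix
$q\ge2$ and $0<\varepsilon<1$ and let $\ell\to\infty$. ``With high probability''
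(w.h.p.) means with probability tending to one.

There are $m$ meanings in equal demand. As in the standard comparisons of genetic
codes \cite{Haig}, a \textit{code} is a bijection $\pi$ from symbols to meanings.
Its fitness is $H=-D-\kappa^{-1}I$ \cite{PRL}. The cost is $I=\ln m$ for every
such code, so the gain $\kappa$ drops out. With the Bayes decoder of \cite{PRL},
the distortion is
\begin{equation}
D(\pi)=\frac1m\sum_{i\ne j}R_{ij}\,c_{\pi(i)\pi(j)},\qquad R=r^2 .
\end{equation}
Distinct symbols are \textit{linked} if $R_{ij}>0$, that is, if they differ in
one or two letters.

The meanings fall into chemical classes, each with $m^{1-o(1)}$ members. A single
class is allowed. The distance between distinct meanings is
\begin{equation}
c_{\alpha\omega}=\bar c_{\alpha\omega}-\eta\, g_{\alpha\omega}.
\end{equation}
Here $\eta>0$, and the $g_{\alpha\omega}=g_{\omega\alpha}$ are independent
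standard Gaussians that describe the peculiarities of each pair. The term
$\bar c$ is any deterministic symmetric function of the two classes with
$|\bar c|\le m\eta$. Adding a constant to all these distances changes no fitness
difference, so their sign is immaterial.

\emph{Drift among codes. -- }A mutation swaps the meanings of two symbols. In a
population of size $n$, a swap that changes the fitness by $\delta H$ is
substituted at Kimura's rate $n\,\delta H/(1-e^{-n\,\delta H})$, in units of the
neutral rate. The equilibrium is $\Psi(\pi)\propto e^{nH(\pi)}$
\cite{Sella,PRL}, and an \textit{equilibrium code} is a sample from $\Psi$.
Probabilities refer to $g$, to this sample and to the subsequent history.

We measure the population size by $x=n/n_f$, where
\begin{equation}
n_f=\frac m\eta\left(\frac{\ln m}{2\sum_{j\ne i}R_{ij}^2}\right)^{1/2}
\simeq\frac{m\ell}{\eta\,\varepsilon(1-\varepsilon)}
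\left(\frac{(q-1)\ln q}{8}\right)^{1/2}.
\label{nf}
\end{equation}
In the theorems $x$ is fixed. We write the contribution of $g$ to the fitness as
$(m\ln m/n_f)\,h(\pi)$ and call $h$ the \textit{adaptation} of the code. It does
not depend on $n$, and it is $o(1)$ for a random code. With a single class, $h$
is the whole fitness, up to scale and an additive constant.

\emph{Equilibrium codes are accidents. -- }Selection can make a code
exceptionally good without determining it.

\begin{theorem}\label{static}
The following hold w.h.p.

(a) The best code has $h=\sqrt2+o(1)$. For fixed $0\le y<\sqrt2$, the fraction of
codes with $h\ge y$ is $m^{-(y^2/2+o(1))m}$.

(b) For $0<x<\sqrt2$, an equilibrium code has $h=x+o(1)$ and
$\Psi(\pi)\le m^{-(1-x^2/2-o(1))m}$.

(c) For $0<x<\sqrt2$, take two independent equilibrium codes with the same
distances. Only $m^{o(1)}$ pairs of meanings lie on linked symbols in both.
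\end{theorem}

Part (c) says that two lineages differ by much more than a relabeling of letters
or positions. The value of the optimum in (a) is a Gaussian counterpart of
Riordan's theorem on spanning cubes in random graphs \cite{Riordan}; see also
\cite{Du} for the alignment of two random graphs. The entropy is that of the
random energy model \cite{Derrida}.

\emph{The freezing transition. -- }Nothing in Theorem \ref{static} singles out
$x=1$. Our main result is that the dynamics does.

\begin{theorem}\label{freeze}
Start the population from an equilibrium code.

(a) Let $0<x<1$. At any given time $t\ge m^{51}$, w.h.p. only $o(m)$ symbols
carry their initial meaning.

(b) Let $1<x<\sqrt2$ and $0<\phi<2-2/x^2$. W.h.p., at every time
$t\le\exp(m^\phi)$, all but $m/\ell$ symbols carry their initial meaning.
\end{theorem}

The mechanism is a count of substitutes. A foreign meaning fits the surroundings
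of a symbol as well as the resident meaning with probability about $m^{-x^2}$.
There are $m$ candidates, so substitutes abound if $x<1$. If $x>1$, many symbols
must change together. A group of $m^\phi$ words can have at most a fraction
$\phi$ of its neighbor contacts inside the group, which eases the requirement
only to $m^{-x^2(1-\phi/2)}$ per word. This gives the exponent in (b).

A dynamical arrest that precedes the vanishing of the entropy is the picture that
physicists use for glasses \cite{KTW}. Clustering and slow relaxation have been
proved for random constraint problems and $p$-spin models \cite{ACO,AMS}, and we
borrow the planting method of \cite{ACO}. Word space needs a finer comparison
than the usual exponential one, because our barriers have size only $m^\phi$. We
show that the true and planted laws differ by a relative entropy of only
$m^{o(1)}$. The same estimate yields the matching fast relaxation in (a).

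\emph{Effects of the initial code and of population growth. -- }Two further
statements hold out of equilibrium.

\begin{theorem}\label{history}
(a) Let $x>0$. W.h.p. the distances are such that, from every initial code, the
code at a uniformly random time in $[0,e^{\ell^2}]$ has
$h\ge\min(x,1)-o(1)$ w.h.p.

(b) For $7/8<\phi<1$ there is $x_0\in(1,\sqrt2)$ with the following property.
Draw an equilibrium code at $x_0$, and then raise the population to any constant
size $n\ge x_0n_f$. W.h.p., uniformly in $n$, at every time $t\le\exp(m^\phi)$
all but $m^\phi$ symbols carry their initial meaning.
\end{theorem}

Together with Theorem \ref{static}(b), Theorems \ref{freeze}(b) and
\ref{history}(b) give $m^{\Omega(m)}$ frozen codes for every $x>1$. They also
identify how poor a frozen accident can be. At fixed $x>1$ a population cannot be
held below $h=1$, whereas for $x$ close to one it can be held just above this
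level. Such a code is better adapted than all but a fraction $m^{-m/2}$ of codes,
to leading exponential order, and yet it has gone only $1/\sqrt2$ of the way from
a random code to the optimum. Great rarity \cite{Freeland} and incomplete
optimization \cite{DiGiulio} thus arise together.

\emph{Freezing versus smoothness. -- }To compare freezing with the onset of
smoothness, take $q$ equal classes, with $\bar c=0$ within a class and
$\bar c=c_1>0$ between classes. Let $\chi(\pi)$ be the share of
$\sum_{i\ne j}R_{ij}$ that joins meanings of different classes.

\begin{proposition}\label{smooth}
Let $n\le x_1n_f$ with $x_1<\sqrt2$ fixed. W.h.p. an equilibrium code has
$\chi=1-1/q+o(1)$ if $nc_1/m\to0$, and $\chi=o(1)$ if $nc_1/m\to\infty$.
\end{proposition}

The ratio of $n_f$ to the smoothing scale $m/c_1$ is of order $\ell c_1/\eta$. If
the two parts of the distance are comparable, the code becomes smooth long before
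it freezes. If $\eta\gg\ell c_1$, it freezes while the classes are still
scrambled. Freezing near the onset of smoothness, the possibility raised in
\cite{JTB}, requires $\eta$ of order $\ell c_1$.

The results have several limits. They are asymptotic, and they exclude synonymous
symbols. Theorem \ref{freeze}(a) concerns individual meanings, and the pattern of
classes may change more slowly. We do not claim that the exponents $51$ and
$2-2/x^2$ are optimal. We have not treated equilibrium dynamics for $x\ge\sqrt2$,
nor proved that a steadily growing population stops at $h=1$ rather than at a
better code.

\bigskip
\begin{center}\textbf{Supplement: proofs}\end{center}

\emph{Couplings. -- }For a pair $p=\{i,j\}$ of distinct symbols put
$b_p=b_{ij}=2n\eta R_{ij}/m$, and put $b_{ii}=0$. Then
$\sum_pb_pg_{\pi p}=x\,h(\pi)\,m\ln m$. For bounded $x$ we have
\begin{align}
&\textstyle\sum_jb_{ij}^2=2x^2\ln m, \label{P1}\\
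&\textstyle\sum_jb_{ij}b_{i'j}=O(1)\quad(i\ne i'), \label{P2}\\
&\textstyle\sum_{p\subset S}b_p^2\le|S|\,\big(x^2\ln|S|+O(1)\big). \label{P3}
\end{align}
Eq.~\ref{P1} restates Eq.~\ref{nf}. The coupling is $O(1)$ between neighbors and
$O(1/\ell)$ at distance two. Each word has at most $\Delta^2$ links, and two
words have at most $q$ common neighbors. This gives Eq.~\ref{P2}.

For Eq.~\ref{P3} we use the standard isoperimetric bound. Let $X$ be uniform on
$S$, with $d_t$ neighbors in $S$ that differ from it at position $t$. Then
$\ln|S|\ge\sum_t\mathrm{Ent}(X_t|X_{-t})=\sum_t\E\ln(1+d_t)
\ge\frac{\ln q}{q-1}\sum_t\E d_t$. So $S$ contains at most
$\Delta|S|\ln|S|/(2\ln m)$ neighboring pairs, each with
$b_p^2\le2x^2\ln m/\Delta$. Pairs at distance two add $O(|S|)$.

Let $\Psi_0$ be the equilibrium for $g=0$. It is invariant under permutations of
the meanings within a class. Since $N!/(N-s)!\ge(N/e)^s$, any $s$ prescribed
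assignments have
\begin{equation}
\Psi_0\text{-probability at most }m^{-s+o(s)}. \label{spread}
\end{equation}
Throughout, $o(s)$ in an exponent means $s\cdot o(1)$, uniformly in $s$. For a
set $S$ of symbols define
\[
\Lambda_S(\pi)=\sum_{p\cap S\ne\emptyset}\big(b_pg_{\pi p}-\tfrac12b_p^2\big),
\]
and write $\Lambda$ when $S$ contains all symbols. Then
$\Psi=\Psi_0e^\Lambda/L$, with $L=\sum_\pi\Psi_0(\pi)e^{\Lambda(\pi)}$.

Let $J(\pi,\pi')$ be $\Psi(\pi)$ times the rate of the swap $\pi\to\pi'$. It
equals $\Psi(\pi)\Psi(\pi')$ divided by the logarithmic mean of these two
numbers. Hence it is symmetric, and
\begin{equation}
\min\{\Psi(\pi),\Psi(\pi')\}\le J(\pi,\pi')\le\sqrt{\Psi(\pi)\Psi(\pi')}.
\label{flux}
\end{equation}
The Dirichlet form is
$\Dir(f)=\sum_{\{\pi,\pi'\}}J(\pi,\pi')|f(\pi)-f(\pi')|^2$.

\emph{The planted law. -- }Let $P$ be the joint law of $g$ and an equilibrium
code $\pi$. Define $z_p=g_{\pi p}-b_p$ for all pairs $p$. In the \textit{planted}
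law $P^*$, the code has law $\Psi_0$ and the $z_p$ are standard Gaussians,
independent of one another and of $\pi$. Then $dP^*/dP=L$.

In this section $x\le\sqrt2$, and $\Psi_0$ may be any law satisfying
Eq.~\ref{spread}. We fix $\delta>0$ and $0<\phi<1$, and put
$k=\lceil m^\phi\rceil$. An event is \textit{negligible} if its
$P^*$-probability is at most $m^{-ak}$ for some constant $a>0$.

Components of a set of symbols always refer to links. Under $P^*$, the variable
$\Lambda_S(\pi)$ is Gaussian. If $|S|=s$ and its components have size at most
$s_0$, Eqs.~\ref{P1} and \ref{P3} give
\begin{equation}
\E^*\Lambda_S(\pi)\ge x^2s\big(\ln m-\tfrac12\ln s_0\big)-O(s),\qquad
\mathrm{Var}^*\Lambda_S(\pi)\le2x^2s\ln m. \label{mean}
\end{equation}

We write other codes as $\pi\sigma$, where $\sigma$ permutes the symbols. Given
an injection $\sigma$ on a set of symbols, call a pair $p$ in its domain
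\textit{joined} if both $p$ and $\sigma p$ are linked. A \textit{patch} is an
injection on at least two symbols whose joined pairs connect its domain. Every
injection splits into its patches and isolated symbols. Its \textit{skeleton} is
the union of its patches of size at least $\ell$.

Specifying a rooted spanning tree and its image shows that there are at most
$m^2(4\Delta^4)^s$ patches of size $s$. So there are at most
$2^um^{2u/\ell}(4\Delta^4)^u=m^{o(u)}$ skeletons of size $u$. Let $G$ be the
event that every skeleton $\sigma$, of any size $u$, satisfies
\[
\sum_{p\ \mathrm{joined}}b_pz_{\sigma p}\le\delta(u+k)\ln m .
\]
The sum has variance at most $2u\ln m$, so one skeleton fails with probability at
most $m^{-\delta^2(u+k)/4}$. Hence the complement of $G$ is negligible.

\begin{lemma}\label{one}
Fix a permutation $\sigma$ and a set $S$. Suppose that the patches of $\sigma|_S$
cover $v$ symbols, $u$ of them in the skeleton. Then
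\[
\ln\E^*\big[e^{\Lambda_S(\pi\sigma)};G\big]\le\tfrac12x^2u\ln u
+\delta(u+k)\ln m+O(v\ln\ell)+\sum_{i\in S,\,j\notin S}b_{ij}b_{\sigma i,\sigma j}.
\]
\end{lemma}

\textit{Proof.} The pair $p$ contributes
$b_pb_{\sigma p}-b_p^2/2+b_pz_{\sigma p}$ to $\Lambda_S(\pi\sigma)$. For the
joined pairs of the skeleton, use $b_pb_{\sigma p}-b_p^2/2\le b_{\sigma p}^2/2$,
Eq.~\ref{P3} and $G$. This bounds their sum by the first two terms plus $O(u)$.
Now drop $G$. The remaining contributions are independent, with exponential
moments $\exp(b_pb_{\sigma p})$. Inside $S$ the exponent vanishes except on
patches of size less than $\ell$. There it sums to $O(v\ln\ell)$, by
$2b_pb_{\sigma p}\le b_p^2+b_{\sigma p}^2$ and Eq.~\ref{P3}. The pairs that leave
$S$ give the last term. $\square$

\begin{lemma}\label{transfer}
Uniformly for $x\le x_1<\sqrt2$, the relative entropy
$\mathrm{KL}(P\|P^*)=-\E\ln L$ is at most $m^{o(1)}$. Moreover, w.h.p.
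$L\ge e^{-k}$. If $A$ is negligible, then w.h.p. over $g$ its conditional
probability satisfies $\Psi(A)\le e^{-4k}$.
\end{lemma}

\textit{Proof.} For $x<\sqrt2$ take $\delta<1-x^2/2$. Let $v(\pi,\pi')$ be the
number of symbols in patches of $\pi^{-1}\pi'$. We claim that
\begin{equation}
\E^*\Big[1_G\sum_{\pi'}\Psi_0(\pi')\,e^{\Lambda(\pi')+v(\pi,\pi')}\Big]
\le m^{\delta k}\exp(m^{o(1)}). \label{second}
\end{equation}
Condition on $\pi$ and apply Lemma \ref{one} to the set of all symbols. Apart
from the factor $m^{\delta k}$, the bound is a product over patches. A patch of
size $s$ has weight $m^{o(s)}$ if $s<\ell$, and $m^{(x^2/2+\delta+o(1))s}$
otherwise. By Eq.~\ref{spread}, a given family of disjoint patches occurs with
probability at most $\prod m^{-s+o(s)}$. The sum over families is therefore at
most
\[
\exp\Big(\sum_{2\le s<\ell}m^{2-s+o(s)}
+\sum_{s\ge\ell}m^{2-(1-x^2/2-\delta-o(1))s}\Big)=\exp(m^{o(1)}),
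\]
which proves the claim.

Fix $x'\in(x_1,\sqrt2)$. Let $L'$ be $L$ with the couplings rescaled to $x'$ and
with the same $\Psi_0$. Let $\tilde L\le L'$ keep only the codes for which $G$
holds at $x'$. Then $\E\tilde L\ge1/2$, and Eq.~\ref{second} at $x'$ gives
$\ln\E\tilde L^2=O(k\ln m)$. Put $\rho=x/x'$ and $w=1-\rho^2$, which is bounded
away from zero. H\"older's inequality between the exponents $w$, $1$ and $2$
gives $\ln\|\tilde L\|_w\ge-O(k\ln m)$.

Let $T_\rho f(g)=\E f(\rho g+\sqrt{1-\rho^2}\,g')$, where $g'$ is an independent
copy of $g$. Borell's reverse hypercontractive inequality \cite{Borell} states
that $\E\ln T_\rho f\ge\ln\|f\|_{1-\rho^2}$ for $f\ge0$. Term by term,
$L=T_\rho L'$. Thus $-\E\ln L=O(k\ln m)$. Since $\phi>0$ is arbitrary, this is
the first assertion.

As $\E(\ln L)_+\le\E L=1$, we also have $\E(\ln L)_-\le m^{o(1)}$, so
$L\ge e^{-k}$ w.h.p. Finally $\E[L\Psi(A)]=P^*(A)$, and Markov's inequality gives
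the last assertion. $\square$

\emph{Proof of Theorem \ref{static}. -- }For a fixed code, $h$ is Gaussian with
mean zero and variance $1/(m\ln m)$. Markov's inequality gives the upper bounds
in (a). Under $P^*$, $h(\pi)$ has mean $x$ and the same variance. So by Lemma
\ref{transfer} an equilibrium code has $h=x+o(1)$, and hence
$\Lambda(\pi)=(x^2/2+o(1))m\ln m$. Eq.~\ref{spread} and $L\ge e^{-k}$ complete
(b). Applying (b) with $x$ slightly above $y$ gives the lower bounds in (a).

The left side of Eq.~\ref{second} is $\E[L^2\langle1_Ge^v\rangle]$, where the
brackets average over two independent equilibrium codes. W.h.p. $G$ holds and
$L\ge e^{-k}$, so $v\le m^{2\phi}$ w.h.p. There are at most $\Delta^2v$ joined
pairs, and $\phi$ is arbitrary. This proves (c). $\square$

\emph{Proof of Proposition \ref{smooth}. -- }By Lemma \ref{transfer} it suffices
to show that each fixed deviation has $\Psi_0$-probability $e^{-\Omega(m)}$. We
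have $\Psi_0\propto\exp[-nc_1(1-R_{ii})\chi]$. If $nc_1=o(m)$, this is at most
$e^{o(m)}$ times the uniform law. Under the uniform law $\chi$ has mean
$1-1/q+o(1)$ and changes by $O(1/m)$ under a swap, so Azuma's inequality applies.
If $nc_1/m\to\infty$, note that there are at most $q^m$ patterns of classes, all
realized by equally many codes. The pattern given by the first letter has
$\chi=O(1/\ell)$. Comparing with it gives $\Psi_0(\chi>\delta)\le e^{-m}$ for
large $\ell$. $\square$

\emph{Proof of Theorem \ref{freeze}(b). -- }An injection $\sigma$ on $S$ is
\textit{admissible} if it has no fixed point and extends to a permutation that
fixes all outside symbols linked to $S$. The value $\Lambda_S(\pi\sigma)$ does
not depend on the choice of such an extension. For $s=|S|\ge k-2$ and any set $T$
of at least $s$ symbols,
\begin{equation}
\sum_{\sigma:S\to T\ \mathrm{admissible}}
\E^*\big[e^{\Lambda_S(\pi\sigma)};G\big]\le|T|^s\,m^{3\delta s}. \label{alt}
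\end{equation}
Indeed, the last term of Lemma \ref{one} is $O(s)$ by Eq.~\ref{P2}. There are
$m^{o(s)}$ skeletons. One of size $u$ has at most $|T|^{s-u}$ completions, and
$u^{x^2u/2}\le|T|^u$.

Choose $\delta$ with $x^2(1-\phi/2)>1+5\delta$. Let $\mathcal S$ consist of the
sets whose components have size at most $2\Delta^2k$, and which are either
connected of size at least $k$, or of size at least $m/\ell$. It has $m^{o(s)}$
members of size $s$, since the two kinds number at most $m(4\Delta^2)^s$ and
$(e\ell)^s$.

Call a code $\pi$ \textit{sound} if $\Lambda_S(\pi)>(1+4\delta)|S|\ln m$ for all
$S\in\mathcal S$. Call it \textit{rigid} if
$\Lambda_S(\pi\sigma)\le(1+4\delta)|S|\ln m$ for all $S\in\mathcal S$ and all
admissible $\sigma$ on $S$. By Eq.~\ref{mean}, a given $S$ violates soundness
with $P^*$-probability at most $m^{-\delta^2|S|/8}$. So failure of soundness is
negligible. Failure of rigidity is negligible too, by Markov's inequality and
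Eq.~\ref{alt} with $|T|=m$.

By Lemma \ref{transfer}, w.h.p. the initial code is sound and rigid, and the
unsound codes have total mass at most $e^{-4k}$. By Eq.~\ref{flux} and
Cauchy--Schwarz, the stationary rate of jumps into unsound codes is then at most
$m^2e^{-2k}$. So w.h.p. every code visited up to time $e^k$ is sound.

Follow the set of symbols whose meaning differs from the initial one. Consider
the first time that it has a component of size at least $k$, or total size at
least $m/\ell$. One swap adds at most two symbols, so all its components then
have size at most $2\Delta^2k$. Hence that component, or the whole set, is a
member $S$ of $\mathcal S$, and the current rearrangement is admissible on $S$.
Rigidity of the initial code makes the current code unsound. So w.h.p. this time
exceeds $e^k$. $\square$

\emph{Proof of Theorem \ref{history}(b). -- }Choose $x=x_0\in(1,\sqrt2)$ such that
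\begin{equation}
\phi-x^2(1-\phi/2)<0,\qquad 1-x^2+2x\sqrt{1-\phi}<0. \label{two}
\end{equation}
This is possible because both inequalities hold at $x=\sqrt2$ when
$7/8<\phi<1$. Let
$\Sigma=\sum_\sigma\Psi(\pi\sigma)/\Psi(\pi)$, summed over permutations whose
support $S$ has size between $k-2$ and $k+3$. We show that $\Sigma>e^{-2k}$ is
negligible.

Split $S$ into the union $S_1$ of its components of size at least $\ell$ and the
rest $S_2$, of sizes $s_1$ and $s_2$. Then
$\Lambda_S=\Lambda_{S_1}+\Lambda_{S_2}$. There are $m^{o(k)}$ choices of $S_1$,
and at most $m^{s_2}/s_2!\le(m/k)^{s_2}e^k$ choices of $S_2$. By
Eq.~\ref{mean} and a union bound, outside a negligible event all these sets obey
\[
\frac{\Lambda_{S_1}(\pi)}{\ln m}\ge x^2(1-\phi/2)s_1-\delta k,\qquad
\frac{\Lambda_{S_2}(\pi)}{\ln m}\ge\big(x^2-2x\sqrt{1-\phi}\big)s_2-\delta k .
\]
Now
\[
\frac{\Psi(\pi\sigma)}{\Psi(\pi)}=\frac{\Psi_0(\pi\sigma)}{\Psi_0(\pi)}\,
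e^{\Lambda_S(\pi\sigma)-\Lambda_S(\pi)} .
\]
Under $P^*$ the first factor has mean one. It is independent of the second
factor, of $G$ and of the bounds above, all of which depend only on $z$. Apply
Eq.~\ref{alt} with $T=S$ and sum over $S$. On the event that $G$ and these bounds
hold, the expectation of $\Sigma$ is at most
\[
\sum_{s_1,s_2}m^{[\phi-x^2(1-\phi/2)]s_1+[1-x^2+2x\sqrt{1-\phi}\,]s_2+O(\delta k)}.
\]
By Eq.~\ref{two} this is $m^{-\Omega(k)}$ for small $\delta$. Markov's inequality
and Lemma \ref{transfer} give $\Sigma\le e^{-2k}$ w.h.p. for an equilibrium code.

At a larger population size each term of $\Sigma$ is raised to a power at least
one, so the bound persists. Let $\Psi$ now denote the new equilibrium. The chain
started at $\pi$ has law at most $\Psi/\Psi(\pi)$ at all times. By
Eq.~\ref{flux}, its expected number of jumps up to time $e^k$ into codes that
differ from $\pi$ in $k$ or $k+1$ symbols is at most $e^km^2\Sigma=o(1)$. A swap
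cannot skip both values. $\square$

\emph{Blocks. -- }The two remaining proofs reduce the dynamics to weighted
matchings. Fix a small $\theta>0$ and put $M=\lfloor m^{1-\theta}\rfloor$. Color
the symbols greedily with $O(\ell^4)$ colors, so that symbols of equal color
differ in at least five letters. Given a code, split each color by the class of
the meaning. Cut each of the resulting $m^{o(1)}$ cells, in lexicographic order,
into \textit{blocks} of $M$ symbols. Only $o(m)$ symbols are left over.

Rearranging the meanings inside a block $W$ changes neither $\Psi_0$ nor the
blocks. Conditioned on this orbit of codes, $\Psi$ becomes the following law on
permutations $\tau$ of $W$:
\[
\nu(\tau)\propto\exp\sum_{i\in W}Y_{i,\tau i},\qquad
Y_{ii'}=\sum_jb_{ij}\,g_{\pi(i')\pi(j)} .
\]
Different entries of $Y$ involve disjoint sets of Gaussians.

\begin{lemma}\label{paths}
If all $|Y_{ii'}|\le B$, then
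$\mathrm{Var}_\nu f\le2M^2e^{8B}\sum\min\{\nu(\tau),\nu(\tau')\}|f(\tau)-f(\tau')|^2$,
where the sum is over unordered pairs that differ by a swap.
\end{lemma}

\textit{Proof.} We adapt the canonical paths of Jerrum and Sinclair \cite{JS}. To
pass from any $\tau$ to any $\tau'$, treat the cycles of $\tau^{-1}\tau'$ in the
order of their least elements. On a cycle $i_1,\dots,i_d$, with $i_1$ least and
$\tau'i_j=\tau i_{j+1}$, swap the values at $i_j$ and $i_{j+1}$ for
$j=1,\dots,d-1$. The path has length at most $M$.

Let $\mu$ be the permutation just before step $j$ of some cycle. Define $\mu^*$
to be $\tau$ on earlier cycles and $\tau'$ on later ones. On the current cycle,
let it be $\tau$ on $i_1,\dots,i_j$ and $\tau'$ on $i_{j+1},\dots,i_{d-1}$, and
let $\mu^*i_d=\tau i_{j+1}$. View permutations as matchings. The multigraph
$\tau+\tau'$ is obtained from $\mu+\mu^*$ by exchanging the values $\mu i_j$ and
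$\mu i_{j+1}$ between rows $i_j$ and $i_d$. So
$\nu(\tau)\nu(\tau')\le e^{4B}\nu(\mu)\nu(\mu^*)$.

The data $\mu,\mu^*,i_j,i_{j+1},i_d$ determine this multigraph and the order of
its cycles. They then determine $\tau$ and $\tau'$, using
$\tau i_{j+1}=\mu i_{j+1}$ on the current cycle. Hence the paths through a
transition $\mu\to\mu'$ have total weight at most
$2Me^{4B}\nu(\mu)\le2Me^{8B}\min\{\nu(\mu),\nu(\mu')\}$. Apply Cauchy--Schwarz
along each path in
$\mathrm{Var}_\nu f=\frac12\sum\nu(\tau)\nu(\tau')|f(\tau)-f(\tau')|^2$.
$\square$

\emph{Proof of Theorem \ref{freeze}(a). -- }Take $\theta<1-x^2$ and put
$Q=\sum_{i,i'\in W}\nu(\tau i=i')^2$. Call a block \textit{good} if
$\max|Y_{ii'}|\le6\ln m$ and $Q\le M\ell^{-1/4}$. Both conditions are invariant
under rearrangements of the block.

\textit{Step 1: blocks are good under $P^*$.} Put $\lambda^2=2x^2\ln m$. Given
$\pi$, the entries of $Y$ are independent Gaussians of variance $\lambda^2$, with
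mean $\lambda^2$ on the diagonal and zero elsewhere. So the first condition holds
w.h.p. After a uniform shuffle of the columns, with permutation matrix $\Pi$, we
have $Y/\lambda=\lambda\Pi+\text{noise}$, and $\nu$ is the posterior law of
$\Pi$. This is the Gaussian planted matching problem \cite{Dai}. We bound its
overlap by an argument of the all-or-nothing type \cite{NWZ}.

Add an observation $\lambda'\Pi+\text{noise}$, with independent noise and
$\lambda^2+\lambda'^2=2\ln M$. Then $\lambda'^2=\Omega(\ell)$. Let $K$ be the
relative entropy of the two observations with respect to pure noise. A law with
mean vector $y$ has relative entropy at least $|y|^2/2$ with respect to the
standard Gaussian. The chain rule therefore gives $K\ge\lambda'^2\,\E^*Q/2$.

By a rotation, $K$ is also the relative entropy of
$\sqrt{2\ln M}\,\Pi+\text{noise}$. Apply the chain rule row by row. By convexity,
revealing the earlier rows of $\Pi$ only increases each term. When $j$ columns
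remain, the row is a uniform mixture of $j$ shifted Gaussians. Jensen's
inequality over the $j-1$ wrong columns gives, with $\xi$ a standard Gaussian,
\[
K\le\sum_{j=1}^M\E\ln\Big(1+\frac Mj\,e^{\xi\sqrt{2\ln M}}\Big)=O(M\sqrt\ell).
\]
Hence $\E^*Q=O(M/\sqrt\ell)$, and the block is good w.h.p.

\textit{Step 2: most blocks are good under $P$.} Given $\pi$, each $z_p$ enters
the matrices of at most two blocks, namely those that contain an end of $p$. Let
$K_W$ be the relative entropy between the conditional laws of the matrix of $W$
under $P$ and under $P^*$. Under $P^*$ the $z_p$ are independent, so Shearer's
inequality for relative entropy and Lemma \ref{transfer} give
$\E\sum_WK_W\le2\,\mathrm{KL}(P\|P^*)\le m^{o(1)}$. There are
$(1+o(1))m^\theta$ blocks. By Pinsker's inequality and Step 1, the expected
fraction of symbols outside good blocks is $o(1)$.

\textit{Step 3: relaxation.} Fix $g$. Let $E_i$ average over the rearrangements
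of the block of $i$ if $i$ lies in a good block, and do nothing otherwise. It is
a conditional expectation in $L^2(\Psi)$. Lemma \ref{paths} and Eq.~\ref{flux}
give $\|f-E_if\|^2\le2m^{50}\Dir(f)$, also for vector-valued $f$.

Let $f_i(\pi)\in\mathbb R^m$ be the unit vector of the meaning $\pi(i)$, and let
$P_t$ be the semigroup of the chain. The spectral theorem gives
$\Dir(P_tf_i)\le1/t$. The probability that $i$ has its initial meaning at time
$t$ is
\[
\langle f_i,P_tf_i\rangle\le\|E_if_i\|+\|P_tf_i-E_iP_tf_i\|
\le\|E_if_i\|+\sqrt{2m^{50}/t}.
\]
On a good block, $\sum_{i\in W}|E_if_i|^2=Q$. By Step 2,
$\E\,m^{-1}\sum_i\|E_if_i\|^2=o(1)$. So the expected fraction of symbols with
their initial meaning is $o(1)$. $\square$

\emph{Proof of Theorem \ref{history}(a). -- }Define the \textit{level} of a
symbol by $h_i(\pi)=\sum_jb_{ij}g_{\pi(i)\pi(j)}/(2x\ln m)$, so that $h$ is the
average of the $h_i$. Likewise, the level of a matrix entry is
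$Y_{ii'}/(2x\ln m)$. For a fixed code, $\sum_{i\in S}h_i$ has variance at most
$|S|/\ln m$. By a union bound, w.h.p. $|\sum_{i\in S}h_i|\le2\sqrt{m|S|}$ for all
codes and all $S$. It therefore suffices to show, for fixed $0<y<\min(x,1)$ and
$\delta>0$, that the expected fraction of symbols of level below $y$ is at most
$\delta+o(1)$.

\textit{Step 1: uniform estimates.} Fix $y<y'<\min(x,1)$ and
$\theta<(1-y'^2)/2$. Choose a grid $0=y_0<\dots<y_N=y$ so fine that
\begin{equation}
2xy_{j+1}-y_j^2<2xy'-y'^2\qquad(0\le j<N). \label{grid}
\end{equation}
W.h.p. $\max|g|=O(\sqrt\ell)$, so all entries of all block matrices are
$O(\ell^{3/2})$. W.h.p. the following also holds for all codes, all blocks, all
square submatrices of side at least $M/\ell^2$, and all
$w\in\{y_0,\dots,y_N,y'\}$: the proportion of entries of level at least $w$ is
$m^{-w^2+o(1)}$. Indeed, for a fixed code the entries are independent, and the
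expected count is at least $m^{2-2\theta-y'^2-o(1)}$. The exponent exceeds one,
so Chernoff's bound beats the $\exp(m^{1+o(1)})$ choices.

\textit{Step 2: block equilibria have few low symbols.} Divide the levels below
$y$ into the $N$ bins $(-\infty,y_1)$, $[y_1,y_2),\dots,[y_{N-1},y_N)$. If $\tau$
puts at least $\delta M$ rows below level $y$, then some set $U$ of
$M'=\lceil\delta M/N\rceil$ rows lies in one bin, with upper end $y_{j+1}$. Fix
$U$, $\tau U$, the bin, and the values of $\tau$ off $U$. By the
arithmetic--geometric mean inequality, the matchings of $U$ with $\tau U$ inside
this bin have total weight at most
\[
\big(M\,m^{-y_j^2+2xy_{j+1}+o(1)}\big)^{M'} .
\]
For comparison, build matchings greedily. While at least $M'/\ell$ rows remain,
take the first row with the most available entries of level at least $y'$. It has
at least $Mm^{-y'^2-o(1)}$ of them; choose any. Match the last rows arbitrarily,
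which costs a factor $\exp[-O(M'\sqrt\ell)]$. These matchings are distinct, and
their total weight is at least
\[
\big(M\,m^{-y'^2+2xy'-o(1)}\big)^{M'} .
\]
By Eq.~\ref{grid} the ratio is $m^{-\Omega(M)}$, which beats the $N4^M$ choices
of $U$, $\tau U$ and the bin. So for every code and block, the $\nu$-expected
fraction of rows below level $y$ is at most $\delta+o(1)$.

\textit{Step 3: every history reaches block equilibrium.} We use local
stationarity, as in \cite{Liu}. Let $f_t$ be the density of the law at time $t$
with respect to $\Psi$, and let $f$ be its average over $[0,e^{\ell^2}]$. The
relative entropy starts at $m^{O(1)}$, because $|\bar c|\le m\eta$, and decreases
at rate at least $4\Dir(\sqrt{f_t})$. By convexity,
$\Dir(\sqrt f)\le m^{O(1)}e^{-\ell^2}$.

Now let $E_i$ average over the block of $i$ whenever $i$ lies in a block. Lemma
\ref{paths} with $B=O(\ell^{3/2})$ gives $\|\sqrt f-E_i\sqrt f\|_2=o(1)$. Hence
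\[
\|f-E_if\|_1\le2\|f-(E_i\sqrt f)^2\|_1\le4\|\sqrt f-E_i\sqrt f\|_2=o(1).
\]
So resampling the block of $i$ from $\nu$ changes the probability of $h_i<y$ by
$o(1)$, uniformly in $i$ and in the initial code. Average over $i$ and apply
Step 2. $\square$

\begin{thebibliography}{99}
\bibitem{Crick} F. H. C. Crick, J. Mol. Biol. \textbf{38}, 367 (1968).
\bibitem{Haig} D. Haig and L. D. Hurst, J. Mol. Evol. \textbf{33}, 412 (1991).
\bibitem{Freeland} S. J. Freeland and L. D. Hurst, J. Mol. Evol. \textbf{47}, 238 (1998).
\bibitem{DiGiulio} M. Di Giulio, J. Mol. Evol. \textbf{29}, 288 (1989).
\bibitem{Novozhilov} A. S. Novozhilov, Y. I. Wolf and E. V. Koonin, Biol. Direct \textbf{2}, 24 (2007).
\bibitem{Koonin} E. V. Koonin and A. S. Novozhilov, \textit{Origin and evolution of the genetic code: The universal enigma}, arXiv:0807.4749.
\bibitem{PRL} T. Tlusty, Phys. Rev. Lett. \textbf{100}, 048101 (2008); arXiv:1007.4149.
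\bibitem{JTB} T. Tlusty, J. Theor. Biol. \textbf{249}, 331 (2007); arXiv:1007.4122.
\bibitem{Sella} G. Sella and A. E. Hirsh, Proc. Natl. Acad. Sci. USA \textbf{102}, 9541 (2005).
\bibitem{Riordan} O. Riordan, Combin. Probab. Comput. \textbf{9}, 125 (2000).
\bibitem{Du} H. Du, S. Gong and R. Huang, \textit{The algorithmic phase transition of random graph alignment problem}, preprint (2023).
\bibitem{Derrida} B. Derrida, Phys. Rev. B \textbf{24}, 2613 (1981).
\bibitem{KTW} T. R. Kirkpatrick, D. Thirumalai and P. G. Wolynes, Phys. Rev. A \textbf{40}, 1045 (1989).
\bibitem{ACO} D. Achlioptas and A. Coja-Oghlan, \textit{Algorithmic barriers from phase transitions}, Proc. FOCS (2008).
\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke, \textit{Shattering in pure spherical spin glasses}, preprint (2023).
\bibitem{Borell} C. Borell, Math. Z. \textbf{180}, 225 (1982).
\bibitem{JS} M. Jerrum and A. Sinclair, SIAM J. Comput. \textbf{18}, 1149 (1989).
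\bibitem{Dai} O. E. Dai, D. Cullina and N. Kiyavash, \textit{Gaussian database alignment and Gaussian planted matching}, preprint (2023).
\bibitem{NWZ} J. Niles-Weed and I. Zadik, \textit{The all-or-nothing phenomenon in sparse tensor PCA}, Proc. NeurIPS (2020).
\bibitem{Liu} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, \textit{Locally stationary distributions: A framework for analyzing slow-mixing Markov chains}, Proc. FOCS (2024).
\end{thebibliography}

\end{document}
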